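# How Many Integer Variables Does Offline Policy Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a linear treatment rule from $N$ records leads to an integer program with binary variables for every record. Progressive integer programming (PIP) frees only a few records at a time, but its known guarantees are local, while statistical guarantees concern the global optimum. We determine how regret depends on the number $k$ of free records. Suppose that the best rule is linear, that covariates are well spread, and that treatment effects satisfy a margin condition with exponent $\alpha$. Polynomial-time computation, followed by integer programming on $k$ records, attains regret
$$\mathcal R(N,k)=\frac{N^{-\alpha/(2+\alpha)}}{\sqrt{\min\{k+1,\;N^{2/(2+\alpha)}\}}}$$
up to a factor polynomial in the dimension and $\log N$. We prove a matching lower bound for learners that read $k$ rewards and otherwise use statistical queries, even with Gaussian covariates and randomized treatments. In this model, the minimax rate cannot be reached without large integer programs. We also show that $N^{2/(2+\alpha)}$ is the threshold for PIP itself. Above it, PIP reaches the global optimum from every starting point. Below it, PIP can stall at constant regret.

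## 1. Introduction

Hospitals, firms and public agencies use past records to decide who should receive which treatment. Offline policy learning does this by estimating the value of each rule in a class and maximizing the estimate (Kitagawa and Tetenov 2018, Athey and Wager 2021). Linear rules are a common choice because they are easy to explain. Their estimated value is a sum of step functions, so the maximization is usually written as an integer program.

Liu et al. (2026) combine a weight-clipping estimator with the PIP method of Fang et al. (2025). PIP fixes the treatments of records far from the current decision boundary and re-optimizes the others. It works well in their experiments. However, their regret bound assumes a global maximizer, whereas their optimization guarantee is local.

Three questions remain. When does PIP find the global maximizer? How much welfare is lost if the integer programs are kept small? Could a cheaper method, such as smoothing or regression, do equally well? We answer them under the standard margin condition, allowing the dimension to grow with the sample size.

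### 1.1. Main Results and Contributions

This summary omits factors polynomial in the dimension $d$, $\log N$ and the problem constants. The degrees of these polynomials do not depend on $\alpha$.

(a) **The threshold for PIP.** With $N^{2/(2+\alpha)}$ free records per subproblem, PIP reaches a global maximizer from every start. With asymptotically fewer, it can be trapped at constant regret, however the free records are chosen (Theorem 1).

(b) **A randomized progressive method.** We replace maximization in each subproblem by a random draw that favors high values. This locates the optimal parameter to accuracy $N^{-\alpha/(2+\alpha)}$ in polynomial time (Theorem 2). Neither smoothness nor concavity of the policy value is needed.

(c) **The value of an integer variable.** One further integer program with $k$ free records reduces the regret to $\mathcal R(N,k)$. At $k=N^{2/(2+\alpha)}$ it returns an exact global maximizer, also for the bilevel clipped objective of Liu et al. (Theorem 3 and Corollary 1).

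(d) **A matching lower bound.** No learner that reads $k$ rewards and makes at most $\exp(d^{1/3})$ statistical queries improves on $\mathcal R(N,k)$, provided $d$ is at least a small power of $N$ (Theorem 4).

For example, let $\alpha=1$, as when the treatment effect has a bounded density. The optimal regret in this model is $N^{-1/3}$ with no integer program, $N^{-1/2}$ with $N^{1/3}$ free records, and $N^{-2/3}$ with $N^{2/3}$ free records.

### 1.2. Related Work

*Integer programming for treatment rules.* Kitagawa and Tetenov (2018), building on Mammen and Tsybakov (1999), obtain the minimax rate $N^{-(1+\alpha)/(2+\alpha)}$ for global empirical maximizers. Fang et al. (2025), Liu et al. (2026) and Zheng et al. (2026) establish local optimality for progressive methods. Optimizing over a sample from a band around the boundary goes back to margin-based active learning (Balcan et al. 2007), and our final step uses that idea.

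*Efficient learning under a margin condition.* For halfspaces under well-behaved distributions, Diakonikolas et al. (2021) reach error $\epsilon$ with $(d/\epsilon)^{O(1+1/\alpha)}$ samples and time. Zhang and Li (2021) and Li and Zhang (2024) give explicit exponents for $\alpha>1$ and $\alpha>1/2$, respectively. The former also treat a stronger, pointwise margin condition. To our knowledge, the best exponent under the standard condition was unknown. Our case $k=0$ identifies it for statistical query algorithms: the sample size scales as $\epsilon^{-(1+2/\alpha)}$ for every $\alpha>0$.

*Random walks for optimization.* The closest algorithmic work is Zhang et al. (2017), who bound hitting times of Langevin dynamics and apply them to classification with bounded noise. Belloni et al. (2015) treat approximately convex functions, and Lee and Valiant (2016) treat star-convex ones. Our walk is a version of the proximal sampler (Lee et al. 2021). The use of time-averaged entropy decrease in place of mixing comes from Balasubramanian et al. (2022). We combine it with a contraction of finite length toward the optimum, which handles flat stretches of the objective.

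*Statistical query lower bounds.* The model is due to Kearns (1998), and its variance-sensitive form to Feldman et al. (2017). We hide a direction by matching Gaussian moments, as in Diakonikolas et al. (2017). Diakonikolas et al. (2022) did this for halfspaces without a margin condition. We place such a construction at the finest statistically resolvable scale and calibrate its amplitude to $k$.

## 2. Preliminaries on Offline Policy Learning

### 2.1. Offline Data Description

We observe $N\ge2$ i.i.d. records $(X^s,D_s,Y_s)$ of covariates, treatments $D_s\in[J]$ and rewards. Write $\mu(x,j)$ for the mean reward and $e(x,j)$ for the known propensity score.

**Assumption 1.** Treatment is unconfounded, $e\ge\eta>0$, and $Y\in[0,M]$ with $M\ge1$.

Let $\hat\mu$ be any $[0,M]$-valued reward model fitted on separate data. The doubly robust scores
$$\Gamma_s(j)=\hat\mu(X^s,j)+\frac{\mathbf 1\{D_s=j\}}{e(X^s,j)}\big(Y_s-\hat\mu(X^s,j)\big)$$
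have conditional mean $\mu(X^s,j)$ and satisfy $|\Gamma_s(j)|\le B:=M+M/\eta$. Apart from the statement on clipping, our upper bounds use only these two properties. They therefore also cover classification, where $\Gamma_s(j)$ indicates that the label is $j$.

### 2.2. Policy Learning and Performance Metric

Let $\Theta=[-1,1]^d$, with the maximum norm $\|\cdot\|$. Treatment $j$ has a score $\ell_j(x,\beta)$ that is affine in $\beta\in\Theta$, for example $x^\top\beta^j+b_j$. The rule $g_\beta(x)$ selects the highest score, breaking ties by smallest index. Define
$$\Psi(\beta)=\mathbb E\,\mu(X,g_\beta(X)),\qquad \hat\Psi_n(\beta)=\frac1n\sum_{s=1}^n\Gamma_s(g_\beta(X^s)).$$
The regret of a rule is $\max_\Theta\Psi$ minus its value. For $g_\beta$ we denote it by $\mathcal L(\beta)$.

For $c\in\Theta$, let $Q(c,r)=\{\beta\in\Theta:\|\beta-c\|\le r\}$. The *in-between set* $\mathcal I(c,r)$ consists of the $x$ for which $g_\beta(x)$ is not constant on $Q(c,r)$. Only records in this set need integer variables when we optimize over $Q(c,r)$, and each needs at most $J$. Membership is checked by minimizing $J-1$ affine functions over a box.

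**Assumption 2.** For some $L\ge1$, $\mathbb P(X\in\mathcal I(c,r))\le Lr$ for all $c\in\Theta$ and $r>0$.

In particular, $\Psi$ is $2BL$-Lipschitz and varies by at most $2BLr$ on $Q(c,r)$.

**Assumption 3 (Radial growth).** There are $\beta^*\in\Theta$ and $A,\kappa\ge1$ such that
$$\Psi\big(\beta+t(\beta^*-\beta)\big)-\Psi(\beta)\ge\big(t\|\beta^*-\beta\|/A\big)^\kappa\qquad\text{for all }\beta\in\Theta,\ t\in[0,1].$$

This holds with $\kappa=2$ if $\Psi$ is strongly concave, even if the policy class is misspecified. Our main case needs no concavity.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, together with the following conditions.*

*(A) Rank ordering (Manski 1975): $\ell_j(x,\beta^*)>\ell_i(x,\beta^*)$ implies $\mu(x,j)\ge\mu(x,i)$.*

*(B) Margin: $\gamma(x)=\min_{i\ne j}|\mu(x,i)-\mu(x,j)|$ satisfies $\mathbb P(\gamma(X)\le t)\le(t/\gamma_0)^\alpha$ for all $t>0$, where $\alpha>0$ and $\gamma_0\in(0,1]$.*

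*(C) Identification: $\mathbb P(g_\beta(X)\ne g_{\beta'}(X))\ge\|\beta-\beta'\|/L'$ on $\Theta$, where $L'\ge1$.*

*Then Assumption 3 holds with $\kappa=1+1/\alpha$ and $A=2L'/\gamma_0$.*

For two treatments, (A) says that the best unrestricted rule is linear. The size of the effect may be any measurable function satisfying (B).

Call a law on $\mathbb R^{d+1}$ *$L_0$-regular* if any two halfspaces through the origin, at angle $\vartheta$, disagree with probability between $\vartheta/L_0$ and $L_0\vartheta$. The standard Gaussian law is $\pi$-regular. Isotropic log-concave laws are regular with an absolute constant (see Balcan and Long 2013).

**Proposition 2.** *Let $J=2$, $\ell_1=x_0+\sum_{i=1}^d\beta_ix_i$ and $\ell_2=0$. If the covariate law is $L_0$-regular, then Assumption 2 and condition (C) hold with $L=4d^2L_0$ and $L'=(d+1)L_0$.*

## 3. Progressive Integer Programming: Formulation and Challenges

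Given an incumbent $\bar\beta$ and a set $S$ of free records, a PIP step solves
$$\max_{\beta\in\Theta}\ \hat\Psi_N(\beta)\quad\text{subject to}\quad g_\beta(X^s)=g_{\bar\beta}(X^s)\ \text{ for all }s\notin S. \tag{1}$$
We treat ties exactly and solve subproblems to optimality. Liu et al. (2026) use a small tolerance for ties and choose $S$ by quantiles of score differences.

The relevant size of $S$ comes from comparing growth with sampling error. Put $v=d\log(2LN)$. Below, $C$ denotes an absolute constant that may change between occurrences.

**Lemma 1.** *Under Assumptions 1 and 2, there is an absolute constant $C_0\ge1$ with the following property. For each $n\le N$, with probability at least $1-1/N$, for all $c\in\Theta$, $r>0$ and $\beta\in Q(c,r)$:*

*(A) at most $C_0(nLr+v)$ of the first $n$ records lie in $\mathcal I(c,r)$;*

*(B) $|\hat\Psi_n(\beta)-\hat\Psi_n(c)-\Psi(\beta)+\Psi(c)|\le C_0B\big(\sqrt{Lrv/n}+v/n\big)$.*

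Define the noise level, the critical radius and the critical number of records by
$$\lambda(r)=2C_0B\sqrt{\frac{Lrv}N},\qquad r_N=\Big((4dA)^{2\kappa}(24C_0B)^2\frac{Lv}N\Big)^{1/(2\kappa-1)},\qquad k_N=NLr_N.$$
Then
$$(v/N)^{1/(2\kappa-1)}\le r_N\le C(dAB)^2L\,(v/N)^{1/(2\kappa-1)}.$$
When $\kappa=1+1/\alpha$, $r_N$ is of order $N^{-\alpha/(2+\alpha)}$ and $k_N$ is of order $N^{2/(2+\alpha)}$.

**All upper bounds below assume that $N$ is large enough for $Lr_N\le1$.** This gives $r_N\ge v/N$ and $k_N\ge v$. Hence, for every $r\ge r_N$,
$$\Big(\frac r{4dA}\Big)^\kappa\ge12\lambda(r),\qquad C_0B\Big(\sqrt{\frac{Lrv}N}+\frac vN\Big)\le\lambda(r). \tag{2}$$

**Theorem 1.**

*(A) Under Assumptions 1–3, run PIP with $S=\{s:X^s\in\mathcal I(\bar\beta,2r_N)\}$. With probability at least $1-1/N$, from every starting point, each subproblem has at most $3C_0k_N$ free records and PIP reaches a global maximizer of $\hat\Psi_N$ within $N$ steps.*

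*(B) For each $\alpha>0$ there are a constant $c_\alpha>0$ and an instance with $d=1$, satisfying the conditions of Proposition 1, with the following property. Let $1\le k=o(N^{2/(2+\alpha)})$. With probability tending to one, every sequence that starts in $[-1,0]$, never decreases $\hat\Psi_N$, and changes at most $k$ assignments per step has regret at least $c_\alpha$ throughout.*

The obstacle in (B) is a region of weak treatment effects far from the optimal boundary. Sampling noise creates a valley there, and a monotone method with small steps cannot cross it.

## 4. Algorithms for Policy Optimization

### 4.1. A Randomized Progressive Step

To cross such valleys, we sample from each restricted problem at a temperature equal to the noise level.

**Algorithm 1 (Randomized progressive walk).** *Input:* a box $K=Q(c,r)$, a function $H$ on $K$, and a temperature $\lambda>0$.

1. Set $m=\lceil BLr/\lambda\rceil$ and $\delta=r/m$. Draw $\beta$ uniformly from $K$, and draw $t$ uniformly from $\{0,\dots,10^4m^3-1\}$.
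2. Repeat $t$ times:
   - Draw $y$ uniformly from $\beta+[-\delta,\delta]^d$.
   - Draw the new $\beta$ from the box $K\cap(y+[-\delta,\delta]^d)$, with density proportional to $\exp(H/\lambda)$.
3. Return $\beta$.

**Proposition 3.** *Let Assumptions 1 and 2 hold. Let $H$ be a fixed measurable function that is within $\lambda$ of $\Psi-\Psi(c)$ on $K$.*

*(A) Algorithm 1 can be implemented with $O(m^3)$ evaluations of $H$ in expectation.*

*(B) If Assumption 3 holds, $\beta^*\in K$ and $(r/(4dA))^\kappa\ge12\lambda$, then the output is within $r/2$ of $\beta^*$ with probability at least $0.9$.*

The proof does not require the walk to mix. At a typical time, its law is close to equilibrium inside small boxes. Contracting toward $\beta^*$ by the factor $1-1/(2d)$ loses at most half the volume, while it multiplies the equilibrium density of distant points by a large constant. Local equilibrium then leaves little probability for distant points.

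### 4.2. The Policy Learning Algorithm

The algorithm takes the constants in Assumptions 1–3 as inputs.

**Algorithm 2.** *Input:* a budget $k=0$ or $k\in[v,k_N]$.

1. Set $c=0$ and $r=1$.
2. While $r\ge r_N$:
   - Run Algorithm 1 independently $2\lceil4\log N\rceil+1$ times on $Q(c,r)$, with $H=\hat\Psi_N-\hat\Psi_N(c)$ and $\lambda=\lambda(r)$.
   - Replace $c$ by the coordinatewise median of the outputs, and halve $r$.
3. Call the final center $\hat c$. If $k=0$, return $\hat c$.
4. Otherwise set $n=\lceil k/(Lr_N)\rceil$ and return a maximizer $\hat\beta$ of $\hat\Psi_n$ over $Q(\hat c,2r_N)$.

Step 4 is the only integer program.

**Theorem 2.** *Under Assumptions 1–3, $\|\hat c-\beta^*\|\le r_N$ with probability at least $1-2/N$. For every data set in the event of Lemma 1 with $n=N$, Step 2 uses $O((LN)^{3/2}\log N)$ evaluations of $\hat\Psi_N$ in expectation.*

Each evaluation takes $O(NJd)$ arithmetic operations.

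**Remark 1.** Identification can fail for rules that almost never use some treatment. A local form of Assumption 3 is enough for Theorem 2. Suppose it holds for $\beta\in Q(\beta^*,2\rho)$, and that regret is at least $\zeta>0$ outside $Q(\beta^*,\rho)$. By Lemma 1(B), a pilot integer program on $O(B^2Lv/\zeta^2)$ records gives, with probability at least $1-1/N$, a center within $\rho$ of $\beta^*$. Start Step 2 there with $r=\rho$. As long as the rounds succeed, all boxes stay inside $Q(\beta^*,2\rho)$, so the proof is unchanged.

## 5. Statistical Properties

### 5.1. Regret as a Function of the Number of Free Records

**Theorem 3.** *Under Assumptions 1–3, each of the following holds with probability at least $1-3/N$.*

*(A) For $k=0$, $\mathcal L(\hat c)\le2BLr_N$.*

*(B) For $k\in[v,k_N]$, Step 4 has at most $5C_0k$ free records, and*
$$\mathcal L(\hat\beta)\le5C_0BLr_N\sqrt{v/k}.$$

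*(C) For $k=k_N$, $\hat\beta$ is a global maximizer of $\hat\Psi_N$ over $\Theta$. If $k_N\ge\eta^{-4}$, the box $Q(\hat c,2r_N)$ also contains every global maximizer over $\Theta$ of the optimized clipped doubly robust (OCDR) objective of Liu et al. (2026).*

Under our assumptions, part (C) supplies the global maximizer that their statistical analysis takes as given. For two treatments we obtain a guarantee over all halfspaces through the origin, without a pilot estimate.

**Corollary 1.** *Let $J=2$, let Assumption 1 and the margin condition hold, and let the covariate law be $L_0$-regular. Suppose that the best unrestricted rule is a halfspace through the origin. There is a polynomial $P$ in $d,L_0,B,1/\gamma_0$ and $\log N$, not depending on $\alpha$, for which the following holds when $N^{\alpha/(2+\alpha)}\ge P$.*

*For every $k\ge0$, polynomial-time computation and integer programs with at most $k$ free records in total produce, with probability $1-O(d/N)$, a halfspace with regret at most $P\cdot\mathcal R(N,k)$.*

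### 5.2. A Matching Lower Bound

A record with a fixed treatment contributes a constant to the objective in (1), and it enters the constraints only through its covariates. A restricted integer program therefore needs only the rewards of its free records. Methods built on sample averages, such as gradient descent on a surrogate loss, are commonly modeled by statistical queries. Our model allows both operations.

**Definition 1.** A *$(T,k)$-learner* sees all $N$ covariates and treatments and has unlimited computing power. It may adaptively:

- read the rewards of at most $k$ records;
- submit at most $T$ bounded functions $q(X,D,Y)$ to an oracle.

The oracle is a fixed map from queries to answers. It is *valid* if each answer is within $\sqrt{\operatorname{Var}(q)/N}$ of $\mathbb Eq$. The learner may randomize and may output any rule, linear or not.

Let $\mathcal P_\alpha$ be the following class of instances. Covariates are standard Gaussian in $\mathbb R^{d+1}$, the two treatments are assigned by a fair coin, and rewards are binary. The scores are those of Proposition 2, and conditions (A) and (B) of Proposition 1 hold with $\gamma_0=1/8$.

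**Theorem 4.** *For all $\alpha,\varepsilon>0$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $d\ge N^\varepsilon$, $T\le\exp(d^{1/3})$ and $k\ge0$. For every $(T,k)$-learner there are an instance in $\mathcal P_\alpha$ and a valid oracle for which the regret is at least $c\,\mathcal R(N,k)$ with probability at least $1/2$.*

Algorithm 2 can be run in this model. Take $H(\beta)$ to be the oracle's answer for $q=\Gamma(g_\beta(X))-\Gamma(g_c(X))$, assumed measurable in $\beta$. Its error is at most $2B\sqrt{Lr/N}\le\lambda(r)$, which is all that Proposition 3 needs. By Markov's inequality, a polynomial cap on the number of queries adds at most $1/N$ to the failure probability. Step 4 reads $O(k)$ rewards.

Consequently, for $d=\lceil N^\varepsilon\rceil$ and polynomially many queries, the optimal regret over $\mathcal P_\alpha$ lies between $c\,\mathcal R(N,k)$ and $N^{O(\varepsilon)}\mathcal R(N,k)$. Since $\varepsilon$ is arbitrary, the exponents of both $N$ and $k$ are sharp.

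## 6. Concluding Remarks

Under the margin condition, polynomial-time computation locates the optimal boundary to accuracy $N^{-\alpha/(2+\alpha)}$. Individuals within that distance of the boundary can still have large treatment effects, and statistical queries cannot sort them. An integer program on $k$ of them reduces the loss by a factor $\sqrt k$, until the minimax rate is reached.

The results have limits. Theorem 4 concerns the stated query model and is not an unconditional lower bound for all polynomial-time algorithms. The polynomial factors in $d$ are not matched. The constants in Algorithm 1 were chosen for the proof, and we have not tested it numerically.

# Appendices

## A. Proofs of Statements in Section 2

### A.1. Proof of Proposition 1

Let $\beta'=\beta+t(\beta^*-\beta)$ with $0<t<1$. Suppose that $i=g_\beta(x)$ differs from $j=g_{\beta'}(x)$. Let $\phi(s)$ be $\ell_j-\ell_i$ evaluated at $x$ and $\beta+s(\beta^*-\beta)$.

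The function $\phi$ is affine, and $\phi(0)\le0\le\phi(t)$. Both values cannot vanish, because the tie rule would give both $i<j$ and $j<i$. Hence $\phi(1)>0$, and (A) gives $\mu(x,j)-\mu(x,i)\ge\gamma(x)$.

Let $p=\mathbb P(g_\beta(X)\ne g_{\beta'}(X))$. By (B), the event $\gamma(X)\le\gamma_0(p/2)^{1/\alpha}$ has probability at most $p/2$. Using (C) and $\gamma_0\le1$, we obtain
$$\Psi(\beta')-\Psi(\beta)\ge\gamma_0(p/2)^\kappa\ge\Big(\frac{\gamma_0\|\beta'-\beta\|}{2L'}\Big)^\kappa.$$
The case $t=1$ follows by continuity of $\Psi$. ∎

### A.2. Proof of Proposition 2

Let $\vartheta$ be the angle between $w=(1,\beta)$ and $w'=(1,\beta')$. The $2\times2$ minors of $(w,w')$ include the numbers $\beta_i'-\beta_i$. For $\beta,\beta'\in\Theta$, Lagrange's identity gives
$$\vartheta\ge\sin\vartheta\ge\frac{\|\beta-\beta'\|}{\|w\|_2\|w'\|_2}\ge\frac{\|\beta-\beta'\|}{d+1}.$$
This proves (C).

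For arbitrary $\beta,\beta'\in\mathbb R^d$ we also have $\vartheta\le\|\beta-\beta'\|_2$. Indeed, radial projection onto the unit sphere does not lengthen a segment lying outside the open unit ball.

Now let $x\in\mathcal I(c,r)$, and let $i\ge1$ maximize $|x_i|$. Then $x_i\ne0$ and $|\ell_1(x,c)|\le rd|x_i|$. The two halfspaces obtained by changing $c_i$ by $\pm2rd$ therefore disagree at $x$. Their angle is at most $4rd$. A union bound over $i$ gives $L=4d^2L_0$. ∎

## B. Proofs of Statements in Section 3

### B.1. Proof of Lemma 1

We may assume $r\le2$. Put $\rho=1/(LN)$, and take a $\rho$-net $G\subset\Theta$ with $|G|\le(2LN)^d=e^v$.

Apply Bernstein's inequality and a union bound over at most $e^{Cv}$ events. Since $v\ge\log N$, the following hold with probability at least $1-1/N$.

- For $c'\in G$ and $r'=2^i\rho\le6$ with $i\ge0$, at most $2nLr'+Cv$ of the first $n$ records lie in $\mathcal I(c',r')$.
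- For $\beta',c'\in G$, the left side of (B) is at most $CB(\sqrt{L\|\beta'-c'\|v/n}+v/n)$. Here the summands are bounded by $2B$ and have variance at most $4B^2L\|\beta'-c'\|$.

Every $Q(c,r)$ lies in one of these boxes $Q(c',r')$ with $r'\le2(r+\rho)$. This gives (A).

For (B), round $\beta$ and $c$ to $G$. By (A) at radius $\rho$, each rounding changes $\hat\Psi_n$ by at most $CBv/n$. It changes $\Psi$ by at most $2B/N$. The rounded points are within $r+2\rho$ of each other, and $\sqrt{L\rho v/n}\le v/n$. ∎

### B.2. Proof of Theorem 1

**(A)** Work on the event of Lemma 1 with $n=N$. The bound on free records follows from Lemma 1(A) and $k_N\ge v$.

Suppose $\|\beta-\beta^*\|\ge r_N$. Let $\beta'$ be the point at distance $r_N$ from $\beta$ on the segment to $\beta^*$. Assumption 3, Lemma 1(B) and (2) give
$$\hat\Psi_N(\beta')-\hat\Psi_N(\beta)\ge(r_N/A)^\kappa-\lambda(r_N)\ge11\lambda(r_N)=\frac{22C_0B\sqrt{k_Nv}}N. \tag{3}$$
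In particular, every global maximizer is within $r_N$ of $\beta^*$.

The feasible set of (1) contains $Q(\bar\beta,2r_N)$. If $\|\bar\beta-\beta^*\|<r_N$, it therefore contains a global maximizer. Otherwise the step gains at least $22B/N$ by (3). Since $|\hat\Psi_N|\le B$, the second case occurs at most $N/11$ times.

**(B)** Let $X$ be uniform on $[-1,1]$, and let $\ell_1=x-\beta$ and $\ell_2=0$. Use binary rewards, $e=\hat\mu=1/2$, $\mu(x,2)=1/2$ and $\mu(x,1)=1/2+\Delta(x)$, where
$$\Delta(x)=\tfrac14|x|^{1/\alpha}\operatorname{sign}(x-\tfrac12).$$
Proposition 1 applies with $\beta^*=1/2$, $L=1$, $L'=2$ and $\gamma_0=1/4$. The variable $W_s=\Gamma_s(1)-\Gamma_s(2)$ takes the values $\pm1$ and has conditional mean $\Delta(X^s)$.

Choose integers $n$ with $k=o(n)$ and $n=o(N^{2/(2+\alpha)})$. Order the positive covariates as $X_{(1)}<X_{(2)}<\cdots$. With probability tending to one, $X_{(n)}\le4n/N$. Given such covariates, the relative entropy of $(W_{(1)},\dots,W_{(n)})$ with respect to fair signs is at most $n(4n/N)^{2/\alpha}\to0$. By Pinsker's inequality, we may treat these signs as fair.

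Put $S_i=-\sum_{l\le i}W_{(l)}$. For $b=0,3k,6k,\dots$ with $b+3k\le n$, consider the events
$$\min_{b\le i\le b+k}S_i>\max_{b+2k\le i\le b+3k}S_i.$$
They are independent. Their common probability is positive for each $k$ and has a positive limit as $k\to\infty$, by Donsker's theorem. It is therefore bounded away from zero. Since $n/k\to\infty$, one of the events occurs with probability tending to one. Fix its value of $b$.

Give $\beta$ the index $i(\beta)=\#\{s:X^s<\beta\}-\#\{s:X^s<0\}$. For $0\le i(\beta)\le n$, we have $N\hat\Psi_N(\beta)=N\hat\Psi_N(0)+S_{i(\beta)}$.

The sequence starts at a nonpositive index and moves by at most $k$ per step. To reach index $n$, it would have to visit $[b,b+k]$ and later $[b+2k,b+3k]$. This would decrease $\hat\Psi_N$. Thus all iterates satisfy $\beta\le X_{(n)}\le1/4$ for large $N$. Their regret is at least $c_\alpha=\frac18\int_{1/4}^{1/2}x^{1/\alpha}\,dx$. ∎

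## C. Proofs of Statements in Section 4

### C.1. Proof of Proposition 3

**(A)** The small box contains the current point $\beta$ and has diameter at most $2\delta$. On it, $H$ varies by at most $4BL\delta+2\lambda\le6\lambda$. Propose a uniform point $\beta'$ of the box and accept it with probability $\exp((H(\beta')-H(\beta))/\lambda-6)$. This number lies in $[e^{-12},1]$. Repeating until acceptance gives an exact draw with $O(1)$ expected evaluations.

**(B)** Let $\pi\propto\exp(H/\lambda)$ be a probability density on $K$, and let $q$ be the uniform density on $[-\delta,\delta]^d$. Let $\nu_t$ be the density of the walk after $t$ steps. Define
$$\mathcal D_t=\mathrm{KL}(\nu_t\|\pi)-\mathrm{KL}(\nu_{t+1}\|\pi).$$
The function $H$ varies by at most $2BLr+2\lambda\le4m\lambda$ on $K$, and $\nu_0$ is uniform. Hence $\mathrm{KL}(\nu_0\|\pi)\le4m$, and every partial sum of the $\mathcal D_t$ is at most $4m$.

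*Step 1: Local equilibrium.* Fix $t$ and write $\nu=\nu_t$. With $*$ denoting convolution, set
$$f=\sqrt{\nu/\pi},\qquad h=\sqrt{(\nu*q)/(\pi*q)},\qquad E(\beta)=\int\big(f(\beta)-h(y)\big)^2q(y-\beta)\,dy.$$
Consider the joint probability densities
$$p_1(\beta,y)=\nu(\beta)q(y-\beta),\qquad p_2(\beta,y)=\pi(\beta)q(y-\beta)h(y)^2.$$
Squared Hellinger distance is at most relative entropy, so
$$\int E\pi=\iint(\sqrt{p_1}-\sqrt{p_2})^2\le\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu*q\,\|\,\pi*q)\le\mathcal D_t. \tag{4}$$
The last inequality is data processing. The second draw of a step maps $\nu*q$ to $\nu_{t+1}$ and maps $\pi*q$ to $\pi$.

Suppose $\beta,\beta'\in K$ and $\|\beta-\beta'\|\le\delta/d$. The function $\min\{q(y-\beta),q(y-\beta')\}$ has integral at least $(1-1/(2d))^d\ge1/2$. Integrate the inequality
$$(f(\beta)-f(\beta'))^2\le2(f(\beta)-h(y))^2+2(f(\beta')-h(y))^2$$
against this function. The result is
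$$(f(\beta)-f(\beta'))^2\le4\big(E(\beta)+E(\beta')\big). \tag{5}$$

*Step 2: Contraction.* For $i=0,\dots,m$, define
$$T_i\beta=\beta+\frac{i}{2dm}(\beta^*-\beta).$$
Each $T_i$ maps $K$ injectively into $K$ and has Jacobian at least $1/2$. Assumption 3 and the accuracy of $H$ give $\pi(T_i\beta)\ge e^{-2}\pi(\beta)$.

Let $F=\{\beta\in K:\|\beta-\beta^*\|>r/2\}$. On $F$, the map $T_m$ increases $\Psi$ by at least $(r/(4dA))^\kappa\ge12\lambda$. Hence $\pi(T_m\beta)\ge e^{10}\pi(\beta)$ there. For every measurable $\phi\ge0$, a change of variables now gives
$$\int_K(\phi\circ T_i)\,\pi\le2e^2\int_K\phi\,\pi,\qquad\int_F(\phi\circ T_m)\,\pi\le2e^{-10}\int_K\phi\,\pi. \tag{6}$$

*Step 3: The mass of $F$.* Since $K$ has diameter at most $2r$, consecutive points $T_{i-1}\beta$ and $T_i\beta$ are within $\delta/d$. Cauchy–Schwarz and (5) give
$$(f-f\circ T_m)^2\le4m\sum_{i=1}^m(E\circ T_{i-1}+E\circ T_i).$$
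By (6) and (4), the integral of the left side against $\pi$ is at most $16e^2m^2\mathcal D_t$. Since $\int f^2\pi=1$, it follows that
$$\nu_t(F)=\int_Ff^2\pi\le2\int_F(f\circ T_m)^2\pi+2\int_K(f-f\circ T_m)^2\pi\le4e^{-10}+32e^2m^2\mathcal D_t.$$
Average over the $10^4m^3$ values of $t$. The output lies in $F$ with probability at most $4e^{-10}+128e^2/10^4<0.1$. ∎

### C.2. Proof of Theorem 2

Fix a data set in the event of Lemma 1 with $n=N$. By (2), in every round $H$ is within $\lambda(r)$ of $\Psi-\Psi(c)$, and the growth condition of Proposition 3(B) holds.

Initially $\beta^*\in Q(0,1)$. Suppose that $\beta^*\in Q(c,r)$ at the start of a round. By Proposition 3(B) and Hoeffding's inequality, a strict majority of the outputs is within $r/2$ of $\beta^*$, except with probability at most $N^{-2}$. The coordinatewise median is then within $r/2$ as well.

There are at most $1+\log_2N\le N$ rounds, and the final radius is below $r_N$. This proves the first claim.

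In each round $m\le2\sqrt{LrN}$. Summing the cost in Proposition 3(A) over the runs and the geometrically decreasing radii proves the second claim. This part does not use Assumption 3. ∎

## D. Proofs of Statements in Section 5

### D.1. Proof of Theorem 3

Work on the events of Theorem 2 and of Lemma 1 with sample sizes $N$ and $n$. The event for size $N$ is already included in the proof of Theorem 2. Note that $n\le N$ because $k\le k_N$.

**(A)** This follows from Theorem 2 and the Lipschitz bound on $\Psi$.

**(B)** We have $k\le nLr_N\le2k$. By Lemma 1(A), the number of free records is at most $C_0(4k+v)\le5C_0k$.

Both $\beta^*$ and $\hat\beta$ lie in $Q(\hat c,2r_N)$, and $\hat\Psi_n(\hat\beta)\ge\hat\Psi_n(\beta^*)$. Lemma 1(B) is uniform in the center, so it applies to $\hat c$. It gives
$$\mathcal L(\hat\beta)\le2C_0B\big(\sqrt{2Lr_Nv/n}+v/n\big)\le5C_0BLr_N\sqrt{v/k}.$$

**(C)** Here $n=N$. By (3), all global maximizers of $\hat\Psi_N$ are within $r_N$ of $\beta^*$, so they lie in $Q(\hat c,2r_N)$.

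For the clipped objective, fix a rule $g$. Put $w_s=1/e(X^s,g(X^s))$ and $n_\tau=\#\{s:w_s>\tau\}$. The OCDR estimator drops the weighted residuals with $w_s>\tau$, where $\tau\in[0,1/\eta]$ minimizes
$$n_\tau^2+2\sum_sw_s^2\,\mathbf 1\{D_s=g(X^s),\ w_s\le\tau\}.$$
Comparison with $\tau=1/\eta$ gives $n_\tau^2\le2n_\tau/\eta^2$. Thus at most $2/\eta^2$ residuals are dropped. The OCDR objective is therefore uniformly within $2M/(N\eta^3)$ of $\hat\Psi_N$.

If $k_N\ge\eta^{-4}$, the gain in (3) is at least $22M/(N\eta^3)$, which exceeds twice this difference. Every OCDR maximizer is therefore within $r_N$ of $\beta^*$. ∎

### D.2. Proof of Corollary 1

After rescaling, the optimal normal vector lies on one of the $2(d+1)$ faces of $[-1,1]^{d+1}$. Proposition 2 applies to every face, and Proposition 1 applies to the correct one.

Run Algorithm 2 on each face, using half of the data and the corresponding values of $r_N$ and $k_N$. Use the budget $k'=\min\{k/(10C_0(d+1)),k_N\}$, or budget zero if $k'<v$. The bounds on time and on free records need only Assumptions 1 and 2, so they hold on all faces. On the correct face, Theorem 3 gives regret at most a polynomial factor times $\mathcal R(N,k)$. When the budget is zero, this uses $k\le Cdv$.

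Select the candidate with the highest estimated value on the other half of the data. Suppose a candidate has regret $R$ and disagrees with the optimal rule with probability $p$. As in Section A.1, $p\le2(R/\gamma_0)^{1/\kappa}$.

Put $z=\log(dN)/N$. By Bernstein's inequality, with probability $1-O(1/N)$, every candidate's value relative to the optimal rule is estimated to within
$$CB(\sqrt{pz}+z)\le\frac R2+\frac{CB^2}{\gamma_0}z^{\kappa/(2\kappa-1)}.$$
The last step is Young's inequality. The selected rule therefore has regret at most three times that of the best candidate, plus $CB^2\gamma_0^{-1}z^{\kappa/(2\kappa-1)}$. This term is absorbed into $P\cdot\mathcal R(N,k)$, because $\mathcal R(N,k)\ge N^{-\kappa/(2\kappa-1)}$. ∎

### D.3. Proof of Theorem 4

Write the covariates as $(x_0,x)\in\mathbb R\times\mathbb R^d$, and let $Z$ be standard normal. Inner products and $\|\cdot\|_{L^2}$ refer to the covariate law. Throughout, $N$ is large in terms of $\alpha$ and $\varepsilon$.

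*Step 1: A sign change with no low-degree trace.* Let $m_0=\lceil8/\varepsilon\rceil$. For $U>1$, let $p_U$ be the polynomial of degree at most $m_0$ that satisfies, for $0\le j\le m_0$,
$$\mathbb E\big[p_U(Z)Z^j\mathbf 1\{|Z|\le1\}\big]=\mathbb E\big[Z^j(\mathbf 1\{|Z|>U\}+\mathbf 1\{Z<-U-1\})\big].$$
The matrix of this system is a fixed invertible Gram matrix, and the right side tends to zero as $U\to\infty$. Fix $U$ so that $|p_U|\le1$ on $[-1,1]$. Define
$$\chi(z)=\tfrac12\big(\mathbf 1\{|z|\le U\}-\mathbf 1\{z<-U-1\}+p_U(z)\mathbf 1\{|z|\le1\}\big),\qquad\bar\chi=\chi-\tfrac12.$$
Then $|\chi|\le1$ and $|\bar\chi|\le1$, and $\bar\chi$ is orthogonal to all polynomials of degree at most $m_0$. Moreover, the positive part of $\chi$ satisfies $\mathbb E\chi_+(Z)=\frac12+c_\chi$, where $c_\chi=\frac12\mathbb P(Z<-U-1)>0$.

*Step 2: The instances.* Set
$$\theta=c'N^{-\alpha/(2+\alpha)},\qquad\bar k=\min\{k+1,N^{2/(2+\alpha)}\},\qquad a=\frac1{20\sqrt{\bar k}},$$
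where $c'\in(0,1]$ is chosen below. The slab $I=\{U\theta\le x_0\le(U+1)\theta\}$ has probability $p_I\in[\theta/5,\theta]$. For a unit vector $u\in\mathbb R^d$, define
$$b_u=\tfrac18\operatorname{sign}(x_0+\theta u^\top x)\min\{|x_0|^{1/\alpha},1\},\qquad\Delta_u=b_u+a\mathbf 1_I\,\chi(u^\top x).$$
Instance $u$ has $\mu(\cdot,1)=\frac12+\Delta_u$ and $\mu(\cdot,2)=\frac12$. Note that $|\Delta_u|\le1/4$.

Away from the boundary $x_0+\theta u^\top x=0$, each summand of $\Delta_u$ is zero or has the sign of $x_0+\theta u^\top x$. Rank ordering therefore holds with $\beta^*=\theta u$. Also, $|\Delta_u|\ge|b_u|$ almost surely, so $\mathbb P(|\Delta_u|\le t)\le(8t)^\alpha$. Thus instance $u$ belongs to $\mathcal P_\alpha$.

The reference instance has effect $\Delta_0=b_0+\frac a2\mathbf 1_I$, where $b_0=\frac18\operatorname{sign}(x_0)\min\{|x_0|^{1/\alpha},1\}$. Hence
$$\Delta_u-\Delta_0=(b_u-b_0)+a\mathbf 1_I\,\bar\chi(u^\top x).$$
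The first term vanishes unless $|x_0|\le\theta|u^\top x|$. We can therefore choose $c'$, depending only on $\alpha$, so that
$$\|b_u-b_0\|_{L^2}^2\le\theta^{1+2/\alpha}\,\mathbb E|Z|^{1+2/\alpha}\le\frac1{400N}. \tag{7}$$

*Step 3: A function correlates with few directions.* There is a set $\mathcal U$ of $\lfloor e^{\sqrt d/5}\rfloor$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Indeed, Hoeffding's inequality and a union bound show that random vectors in $\{\pm d^{-1/2}\}^d$ have this property with positive probability.

Put $\phi_u=\mathbf 1_I\,\bar\chi(u^\top x)/\sqrt{p_I}$, so that $\|\phi_u\|_{L^2}\le1$. Let $\hat\chi_j$ be the normalized Hermite coefficients of $\bar\chi$. For distinct $u,u'\in\mathcal U$,
$$|\langle\phi_u,\phi_{u'}\rangle|=\Big|\sum_{j>m_0}\hat\chi_j^2(u^\top u')^j\Big|\le d^{-m_0/4}\le N^{-2}.$$

Say that a function $\psi$ *exposes* $u$ if $|\langle\psi,\phi_u\rangle|>\|\psi\|_{L^2}/(4\sqrt N)$. Suppose that $\psi$ exposes $l$ directions in $\mathcal U$. Sum the corresponding $\phi_u$ with the signs of their inner products with $\psi$, and apply Cauchy–Schwarz. This gives $l^2/(16N)\le l+l^2/N^2$. Hence $l\le32N$.

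*Step 4: Queries.* For a query $q$, let $\bar q=q(\cdot,1,1)-q(\cdot,1,0)$. Then
$$\mathbb E_uq-\mathbb E_0q=\tfrac12\langle\Delta_u-\Delta_0,\bar q\rangle,\qquad\operatorname{Var}_u(q)\ge\mathbb E\operatorname{Var}_u(q\mid X,D)\ge\tfrac3{32}\|\bar q\|_{L^2}^2.$$
If $\bar q$ does not expose $u$, then (7) gives
$$|\mathbb E_uq-\mathbb E_0q|\le\frac12\Big(\frac1{20}+\frac14\Big)\frac{\|\bar q\|_{L^2}}{\sqrt N}\le\sqrt{\frac{\operatorname{Var}_u(q)}N}.$$
Let the oracle for instance $u$ answer $\mathbb E_0q$ whenever this is within tolerance, and $\mathbb E_uq$ otherwise. This oracle is valid. It answers $\mathbb E_0q$ to every query that does not expose $u$.

*Step 5: Regret.* Let $g$ be any rule, and let $g^*$ be the optimal rule of instance $u$. Suppose that $\mathbf 1_I\mathbf 1\{g=1\}$ does not expose $u$. Then the regret of $g$ is
$$\begin{aligned}\mathbb E\big[|\Delta_u|\mathbf 1\{g\ne g^*\}\big]&\ge a\,\mathbb E\big[\mathbf 1_I(\chi_+-\chi\mathbf 1\{g=1\})\big]\\&\ge a\,p_I\Big(\frac12+c_\chi-\frac12-\frac1{4\sqrt N}\Big)\ge\frac{c_\chi a\theta}{10}.\end{aligned}$$
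Here $\chi$ is evaluated at $u^\top x$. The last expression equals $c\,\mathcal R(N,k)$ with $c=c_\chi c'/200$.

*Step 6: Rewards that are read.* Run the learner with every query answered by $\mathbb E_0q$. Its transcript consists of its random seed, all covariates and treatments, and the rewards it reads. Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of this transcript when rewards come from the reference instance and from instance $u$, respectively.

All reward means lie in $[1/4,3/4]$. Reading record $s$ therefore contributes at most $\frac{16}3(\Delta_u-\Delta_0)^2(X^s)$ to the relative entropy. The expected number of records read inside $I$ is at most $\min\{k,Np_I\}\le\bar k$. The chain rule and (7) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\frac{32}3\big(N\|b_u-b_0\|_{L^2}^2+a^2\bar k\big)\le\frac4{75}.$$
By Pinsker's inequality, the total variation distance is less than $1/4$.

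Let $\mathcal A_u$ be the event that $u$ is exposed neither by a query nor by the output rule, in the sense of Step 5. By Step 3, each transcript exposes at most $32N(T+1)\le|\mathcal U|/4$ directions. Some $u\in\mathcal U$ therefore has $\mathbb P_0(\mathcal A_u)\ge3/4$, and hence $\mathbb P_u(\mathcal A_u)\ge1/2$.

On $\mathcal A_u$, Step 4 shows that this run coincides with the run against the valid oracle of instance $u$. Step 5 shows that its regret is at least $c\,\mathcal R(N,k)$. ∎
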